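# Largest-box splitting is nearly optimal on every multiple objective program

Claude

*Autonomous unpublished manuscript*

**Abstract** Box algorithms enclose the nondominated set of a nonconvex multiple objective program in a search region and shrink this region by solving scalarized subproblems. We ask how much is lost on an individual problem by always searching the diagonal of a box of largest volume. For $k+1$ criteria, a compact outcome set in the unit cube and exactly solved subproblems, this rule reaches volume $\varepsilon$ after $O(\mathrm{opt}(\varepsilon)\log^{k-1}(1/\varepsilon))$ subproblems. Here $\mathrm{opt}(\varepsilon)$ is the smallest number of points that certify this volume, and the constant depends only on $k$. For two criteria the rule is therefore optimal up to a constant factor. For $k\ge7$, no method that learns the problem only through direction subproblems, even a randomized one, can guarantee a ratio of smaller order at the same accuracy. For every $k$ the rule also attains the optimal worst-case volume $O(m^{-1/k})$ after $m$ subproblems.

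**Keywords** Multiple objective programming · Constrained optimization · Box algorithm · Convergence · Instance optimality

## 1 Introduction

The right-hand sides of a constrained program are often negotiable, and a decision maker then wants bounds on the optimal value for a whole range of them. Such bounds are obtained by treating the $k$ constraints as additional criteria and enclosing the nondominated set. For nonconvex problems every point of the enclosure costs one global optimization, so the points should be placed where the particular problem needs them.

Hamacher et al. (2007) proposed for bicriteria problems to split a rectangle of largest area in each step. Klamroth and Tind (2007), building on Klamroth et al. (2002), considered this rule for $k+1$ criteria and searched each box along its diagonal. They stated a volume bound $O(m^{-\alpha_k})$ after $m$ steps, where $\alpha_k=-\ln(1-2^{-k})/\ln(k+1)$ is exponentially small in $k$. The search region was later described through local bounds (Klamroth et al. 2015). Dächert and Teichert (2020) and Eichfelder and Warnow (2022) maintain such bounds on both sides and select boxes by their shortest edge.

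A worst-case rate cannot justify an adaptive rule, because the optimal exponent $1/k$ is already attained by a uniform grid (cf. Papageorgiou 1993). We therefore ask a different question. *How does the largest-box rule compare, on each single problem, with a method that knows the problem in advance?*

The closest answer that we know is due to Gaillard et al. (2023). They showed that a largest-rectangle rule going back to Novak (1992) is optimal up to logarithmic factors for every monotone function of one variable. This corresponds to $k=1$, with function evaluations in place of diagonal searches. Daskalakis et al. (2016) made a comparison of this kind for convex bicriteria problems. Vassilvitskii and Yannakakis (2005) and Diakonikolas and Yannakakis (2009) allow more criteria, but they compare the size of the output with the smallest possible size, and they use a multiplicative error.

We prove that the rule loses at most a factor of order $\log^{k-1}(1/\varepsilon)$, without convexity or smoothness assumptions. For $k=1$ the factor is constant. For $k\ge7$ its order is best possible among all methods based on direction subproblems, which include the weighted Chebyshev and $e$-constraint problems.

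Section 2 defines the algorithm and the benchmark. The upper bounds are proven in Sect. 3 and the lower bound in Sect. 4. Section 5 states the questions that remain open.

## 2 Problem formulation

Let $k\ge1$ and $d=k+1$. For vectors, $y<z$ and $y\leqq z$ denote strict and weak inequality in all components, and $\mathbf 1=(1,\dots,1)$. We write $(l,u)=\{z:l<z<u\}$ for an open box, and ${\downarrow}y=\{z:z\leqq y\}$ and ${\uparrow}y=\{z:z\geqq y\}$ for the two cones at $y$. An *upper set* contains ${\uparrow}y$ whenever it contains $y$. The letter $C$ denotes constants that depend only on $k$.

### 2.1 Constrained and multiple objective programs

Consider the constrained programs (CPs)

$$\max\{f(x):\ g(x)\geqq b,\ x\in S\},\qquad b\in(0,1)^k, \tag{1}$$

and the associated multiple objective program (MOP), which maximizes $(f,g_1,\dots,g_k)$ over $S$. We assume that its outcome set $Z$ is nonempty and compact, and that the criteria are scaled so that $Z\subseteq[0,1]^d$. Put $D=\bigcup_{z\in Z}{\downarrow}z$. The boundary $\partial D$ contains the nondominated set. Every point strictly below a point of $D$ is interior to $D$, so

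$$q<p\ \text{ is impossible for }\ p\in D,\ q\notin\operatorname{int}D. \tag{2}$$

A point of $\partial D$ can take either role in (2).

### 2.2 Enclosures and direction methods

An *enclosure* consists of finite sets $P\subseteq D$ and $Q\subseteq\mathbb R^d\setminus\operatorname{int}D$. Its *search region* is

$$U(P,Q)=(0,1)^d\setminus\Big(\bigcup_{p\in P}{\downarrow}p\ \cup\ \bigcup_{q\in Q}{\uparrow}q\Big).$$

An enclosure gives a lower and an upper bound on the optimal value of (1), taken as $0$ if (1) is infeasible. The volume of the search region is the difference of these bounds, averaged over $b$. Our benchmark is

$$\mathrm{opt}(\varepsilon)=\min\{|P|+|Q|:\ \operatorname{vol}U(P,Q)\le\varepsilon\}.$$

By dropping useless points and raising negative components of points of $Q$ to zero, we may take $P,Q\subseteq[0,1]^d$.

A *direction subproblem* (Pascoletti and Serafini 1984) has the form

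$$\max\{\lambda:\ a+\lambda w\leqq z,\ z\in Z\},\qquad w\geqq0,\ w\ne0. \tag{3}$$

Weighted Chebyshev problems and the CPs (1) are special cases. A *direction method* has access to $Z$ only through such subproblems, which it may choose adaptively and at random. After each one it adds to $P$ the returned outcome, if there is one, or a point below it. It also adds to $Q$ one point of the line $a+\mathbb Rw$ outside $\operatorname{int}D$. Even with full knowledge of $Z$, at least $\mathrm{opt}(\varepsilon)/2$ subproblems would be needed to reach volume $\varepsilon$ in this way.

### 2.3 The largest-box algorithm

Let $U_0=(0,1)^d$. As long as $U_{t-1}\neq\emptyset$, iteration $t$ consists of three steps.

1. Choose a box $(l^t,u^t)\subseteq U_{t-1}$ of largest volume $\delta_t$, breaking ties arbitrarily, and put $w^t=u^t-l^t$.
2. Solve (3) with $a=l^t$ and $w=w^t$. This gives a point $v^t=l^t+\lambda_tw^t\in\partial D$.
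3. Put $U_t=U_{t-1}\setminus({\downarrow}v^t\cup{\uparrow}v^t)$.

Step 1 is a finite computation, since every component of $l^t$ and $u^t$ is $0$, $1$ or a component of an earlier point. The volumes $\delta_t$ are nonincreasing. A box $(l,u)$ in the unit cube lies in $U_{t-1}$ if and only if

$$\text{neither }\ l<v^s\ \text{ nor }\ v^s<u\ \text{ holds for any }s<t. \tag{4}$$

Together with (2) this gives

$$\operatorname{vol}(z,p)\le\delta_t\qquad\text{if }z\in U_{t-1}\cup\{l^t\}\text{ and }z<p\in D. \tag{5}$$

In particular $u^t\notin\operatorname{int}D$. Moreover $l^t\in D$, since otherwise a positive component of $l^t$ could be lowered without violating (4). Hence $0\le\lambda_t\le1$.

Step 3 removes both cones, as does the volume formula of Klamroth and Tind (2007, Sect. 4.5). Their boxes, however, are spanned by local nadir and local ideal points, and for $k\ge2$ such boxes need not obey that formula. For example, let

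$$Z=\{(\tfrac12,1,1),\ (1,\tfrac12,1),\ (1,1,\tfrac12)\}.$$

The first split produces three overlapping boxes of volume $\frac12$ each, whereas the formula gives a total of $\frac34=\operatorname{vol}U_1$. For this reason we select boxes from the search region itself.

## 3 Convergence of the largest-box algorithm

The following estimate is used repeatedly.

**Lemma 1** *Let $Y\subseteq[0,R]^n$ be measurable, and suppose that $y\in Y$ and $y+\tau\mathbf 1\in Y$ imply $\tau\le h$. Then $\operatorname{vol}Y\le nhR^{n-1}$.*

*Proof* Every point of the cube has the form $y+\tau\mathbf 1$ with $y$ in one of the $n$ facets through the origin. These parametrizations have Jacobian one, and for fixed $y$ the admissible $\tau$ lie in an interval of length $h$. □

### 3.1 Worst-case convergence rate

**Theorem 1** *For every $k\ge1$ and every nonempty compact $Z\subseteq[0,1]^{k+1}$, the largest-box algorithm satisfies $\operatorname{vol}U_m\le4(k+1)\,m^{-1/k}$ for all $m\ge1$.*

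*Proof* Write $V_t=\operatorname{vol}U_t$. If $z$ and $z+\tau\mathbf 1$ lie in $U_{t-1}$, then so does the box between them. By Lemma 1,

$$V_{t-1}\le d\,\delta_t^{1/d}. \tag{6}$$

Iteration $t$ removes at least the volume $(\lambda_t^d+(1-\lambda_t)^d)\delta_t\ge2^{-k}\delta_t$, as observed by Klamroth and Tind. Thus $V_t\le V_{t-1}(1-2^{-k}d^{-d}V_{t-1}^k)$. As long as $V_t>0$, this implies $V_t^{-k}\ge V_{t-1}^{-k}+k2^{-k}d^{-d}$. Summation gives $V_m\le2d\,(d/(km))^{1/k}\le4d\,m^{-1/k}$. □

The order cannot be improved. Let $Z=\{z\geqq0:\sum_jz_j\le1\}$. The layer of $Z$ with $\sum_jz_j>1-h$ has volume at least $h/d!$, and a point of $D$ dominates at most the volume $h^d$ of it. Taking $h$ to be a small multiple of $m^{-1/k}$ shows that every enclosure of size $m$ leaves a volume of order at least $m^{-1/k}$.

### 3.2 Comparison with the best enclosure

**Theorem 2** *Let $k\ge1$, let $Z\subseteq[0,1]^{k+1}$ be nonempty and compact, and let $0<\varepsilon\le\frac12$. The largest-box algorithm reaches $\operatorname{vol}U_m\le\varepsilon$ after*

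$$m\le C\,\mathrm{opt}(\varepsilon)\,\log^{k-1}(1/\varepsilon)$$

*iterations, where $C$ depends only on $k$.*

For the proof, fix an optimal enclosure $(P,Q)$ in the unit cube and put $\Gamma=U(P,Q)$. Let $m$ be the first index with $\operatorname{vol}U_m\le\varepsilon$, and put

$$\delta=\delta_m,\qquad R=\ln(4/\delta)>1.$$

By (6) we have $\delta\ge(\varepsilon/d)^d$, so $R\le C\log(1/\varepsilon)$. The arguments below use $D$ only through (2). They remain valid after the reflection $z\mapsto\mathbf 1-z$, which exchanges $P$ with $Q$ and $\lambda_t$ with $1-\lambda_t$.

We first bound the volume that a single point of the optimal enclosure could still remove. By (5), it lies in the set $\{z\leqq p:\prod_j(p_j-z_j)\le\delta\}$. This resembles the wet part at a vertex of a polytope (cf. Bárány and Larman 1988) and gives the bound $C\delta R^k$. One logarithm can be saved because all points $v^s$ lie on $\partial D$.

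**Lemma 2** *For $p\in P$ and $q\in Q$, the sets $U_{m-1}\cap{\downarrow}p$ and $U_{m-1}\cap{\uparrow}q$ have volume at most $C\delta R^{k-1}$.*

*Proof* By symmetry it suffices to treat $p$. For $z<p$ substitute $\xi_j=-\ln(p_j-z_j)$, so that $dz=\exp(-\sum_j\xi_j)\,d\xi$. Let $W$ be the image of $\{z\in U_{m-1}:z<p\}$.

By (2), the only conditions defining $W$ are $z_j>0$ for all $j$, and $z\notin{\downarrow}v^s$ for $s<m$. Each $v^s$ has a component $v_i^s\ge p_i$, and its condition then does not involve $z_i$. Thus every condition omits some component. Denoting by $\xi_{-i}$ the vector without component $i$, we obtain

$$W=\{\xi:\ \xi_{-i}\in W_i\text{ for all }i\}$$

with upper sets $W_i\subseteq\mathbb R^k$.

On $W$ we have $\xi\geqq0$, and (5) gives $\sum_j\xi_j\ge\Lambda:=\ln(1/\delta)$. Let $\xi\in W$ with $\sum_j\xi_j=\Lambda+h$ and $h>0$. Then $\xi-h\mathbf 1\notin W$, so for some $i$

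$$\xi_{-i}\in\big(W_i\setminus(W_i+h\mathbf 1)\big)\cap[0,\Lambda+h]^k .$$

By Lemma 1 this set has volume at most $kh(\Lambda+h)^{k-1}$. Integration in the variables $(\xi_{-i},h)$, for each $i$, bounds the required volume by

$$dk\,\delta\int_0^\infty e^{-h}h\,(\Lambda+h)^{k-1}\,dh\le C\delta R^{k-1}. \qquad\square$$

By symmetry it suffices to count the iterations $t<m$ with $\lambda_t\ge\frac12$. Each of them removes the box $G_t=(l^t,v^t)$. We call it *productive* if

$$\operatorname{vol}(G_t\cap\Gamma)\ge\kappa\delta,\qquad\text{where }\kappa=\frac{2^{-3k-2}}{3d},$$

and *unproductive* otherwise.

**Lemma 3** *There are at most $C\,\mathrm{opt}(\varepsilon)R^{k-1}$ productive iterations.*

*Proof* Since $\operatorname{vol}\Gamma\le\varepsilon<\operatorname{vol}U_{m-1}$, Lemma 2 gives

$$\operatorname{vol}(\Gamma\setminus U_{m-1})<\operatorname{vol}(U_{m-1}\setminus\Gamma)\le C\,\mathrm{opt}(\varepsilon)\,\delta R^{k-1}.$$

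The sets $G_t\cap\Gamma$ are disjoint subsets of $\Gamma\setminus U_{m-1}$. □

Each unproductive iteration $t$ is now assigned to a point of $P$. The box $(l^t+w^t/4,\,v^t)\subseteq G_t$ has volume at least $4^{-d}\delta>\kappa\delta$, so it is not contained in $\Gamma$. By (2) it meets no cone ${\uparrow}q$ with $q\in Q$. Hence some $p\in P$ satisfies $p>l^t+w^t/4$.

Let $I=\{j:v^t_j<p_j\}$. By (2), $|I|\le k$. If $|I|=k$, let $i$ be the missing index and replace $p$ by a point that

$$\text{maximizes }p'_i\text{ among all }p'\in P\text{ with }p'_j>v_j^t\text{ for all }j\in I. \tag{7}$$

This preserves the inequality $p>l^t+w^t/4$ and, by (2), the set $I$. We assign $t$ to the pair $(p,I)$. From (5) we obtain

$$\tfrac14w^t_j<p_j-l_j^t\le4^kw_j^t\qquad\text{for all }j. \tag{8}$$

Fix a pair $(p,I)$. For each iteration $t$ assigned to it, define a box $E_t=(\xi^t,\zeta^t)\subseteq[0,2R]^I$ by

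$$\xi_j^t=-\ln(p_j-l_j^t),\qquad \zeta_j^t=\min\{-\ln(p_j-v_j^t),\,2R\},\qquad j\in I.$$

Since $w_j^t\ge\delta$, (8) gives $0\le\xi_j^t\le R$. Since $\lambda_t\ge\frac12$, it also shows that all sides of $E_t$ are at least $c_0:=4^{-k}/2$.

If $s<t$ are both assigned to $(p,I)$, then (4) yields an index $j$ with $v_j^s\le l_j^t<p_j$. Consequently,

$$\zeta_j^s\le\xi_j^t\quad\text{for some }j\in I, \tag{9}$$

and the boxes $E_t$ are pairwise disjoint. This will settle the case $|I|<k$.

For $|I|=k$, write $s\prec t$ if $\zeta^s\leqq\xi^t$. This is a strict partial order. It implies $s<t$ by (9), and it implies $v_j^s\le l_j^t$ for all $j\in I$. The *rank* of $t$ is the number of elements of a longest chain ending at $t$. The next lemma shows that along a chain the algorithm approaches $p$ quadratically.

**Lemma 4** *Let $|I|=k$. If $t$ has rank $r$, then all sides of $E_t$ are at least $c_02^{r-4}$. If $k=1$, then $r\le3$.*

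*Proof* The claim is clear for $r\le2$. Let $t_1\prec\dots\prec t_r=t$ with $r\ge3$, and let $i$ be the index outside $I$. Put

$$\omega=v_i^{t_2}-p_i\ge0,\qquad A_n=\prod_{j\in I}(p_j-l_j^{t_n}),\qquad \theta_n=\frac{d\,4^k\,\omega A_n}{\delta}.$$

The numbers $A_n$ and $\theta_n$ are nonincreasing in $n$.

The box $\{z\in G_{t_2}:z_i>p_i\}$ lies in $\Gamma$. Indeed, it meets no cone ${\uparrow}q$ by (2). If it met ${\downarrow}p'$ with $p'\in P$, then $p'_i>p_i$ and $p'_j>l_j^{t_2}\ge v_j^{t_1}$ for all $j\in I$. This contradicts the choice (7) for $t_1$.

By (5) and (8) we have $A_2\le4\prod_{j\in I}w_j^{t_2}$, so this box has volume at least $2^{-k-2}\omega A_2$. As $t_2$ is unproductive,

$$\theta_2\le d\,2^{3k+2}\kappa=\tfrac13 .$$

Now let $n\ge3$, and omit the index $t_n$ from $l,u,w,v,\lambda$. We have $v_j^{t_2}\le l_j<u_j$ for all $j\in I$, so (4) forces $u_i\le v_i^{t_2}$. Using (8) and $\delta_{t_n}\ge\delta$, we get

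$$u_i-p_i\le\omega=\frac{\omega\prod_{j\in I}w_j}{\delta_{t_n}}\,w_i\le\eta\,w_i,\qquad\text{where }\eta=\theta_n/d. \tag{10}$$

Since $v_i\ge p_i$, it follows that $\lambda\ge1-\eta$. Hence $p_j-l_j\ge(1-\eta)w_j$ for all $j$, including $j=i$. By (5), $p_j-l_j\le(1-\eta)^{-k}w_j$. Therefore $v_j-l_j\ge(1-\eta)^d(p_j-l_j)$, which implies

$$p_j-v_j\le\theta_n\,(p_j-l_j),\qquad j\in I. \tag{11}$$

For $3\le n<r$, (11) gives $A_{n+1}\le\theta_n^kA_n$ and thus $\theta_{n+1}\le\theta_n^2$. So $\theta_n\le\exp(-2^{n-3})$ for $n\ge3$, and by (11) the sides of $E_{t_n}$ are at least $\min\{2^{n-3},R\}$.

If $r\ge4$, then $\zeta_j^{t_{r-1}}\le R$ for all $j\in I$, and (11) for $n=r-1$ yields $2^{r-4}\le R$. This inequality also holds for $r=3$. The sides of $E_t$ are therefore at least $2^{r-4}$.

Finally let $k=1$. The search region is then a union of disjoint open rectangles, and an iteration $s$ replaces one of them by at most two of area $\lambda_s(1-\lambda_s)\delta_s$. If $s$ is assigned to $p$, its rectangle contains $(l^s,p)$, which is a connected subset of the search region. The rectangles assigned to $p$ are therefore nested. For $n=3$ and $I=\{j\}$, (10) and (8) give

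$$(1-\lambda)\,\delta_{t_3}=(u_i-v_i)\,w_j\le4\omega A_3<\delta .$$

The rectangles created by $t_3$ are too small to be selected before iteration $m$. Hence $r\le3$. □

*Proof of Theorem 2* We show that at most $CR^{k-1}$ iterations are assigned to each pair $(p,I)$. If $|I|\le k-1$, the disjointness of the boxes $E_t$ bounds their number by $(2R/c_0)^{|I|}$. For $I=\emptyset$ this bound equals one and follows directly from (9).

Let $|I|=k$. Consider the iterations of a fixed rank $r$, and put $h=c_02^{r-4}$. Let $W$ be the union of their cones ${\uparrow}\zeta^t$. No two of these iterations are comparable, so $\xi^t\notin W$, while $\zeta^t\in W$. The closure of $E_t$ thus contains a point $y^t\in\partial W$. By Lemma 4 it also contains a cube of side $h$ that contains $y^t$. These cubes have disjoint interiors.

If $y$ and $y+\tau\mathbf 1$ lie in the cubes of $s$ and $t$ with $\tau>2h$, then $y^s<y^t$. This is impossible for two boundary points of an upper set. By Lemma 1, the number of iterations of rank $r$ is at most

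$$\frac{2kh\,(2R)^{k-1}}{h^k}\le C\,2^{-r(k-1)}R^{k-1}.$$

For $k\ge2$ the sum over $r$ is a convergent geometric series. For $k=1$ it has at most three terms.

There are at most $2^d|P|$ pairs $(p,I)$. Adding the productive iterations, the iterations with $\lambda_t<\frac12$ and the last iteration gives $m\le C\,\mathrm{opt}(\varepsilon)R^{k-1}$. □

The algorithm does not depend on $\varepsilon$, so one run satisfies Theorem 2 for all accuracies. In particular it adapts to every polynomial rate.

**Corollary 1** *If $\mathrm{opt}(\varepsilon)=O(\varepsilon^{-s})$ for some $s>0$, then $\operatorname{vol}U_m=O\big((\log^{k-1}m\,/\,m)^{1/s}\big)$.*

## 4 A lower bound for all direction methods

**Theorem 3** *For every $k\ge7$ there are a constant $c_k>0$ and arbitrarily small values of $\varepsilon$ with the following property. For every deterministic or randomized direction method there are a finite outcome set $Z$ and an exact solver for (3), returning nondominated outcomes, such that with probability at least $\frac12$ the method needs more than*

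$$c_k\,\mathrm{opt}(\varepsilon)\,\log^{k-1}(1/\varepsilon)$$

*subproblems to reach volume $\varepsilon$.*

We construct an enclosure whose search region has many more separate cells than the enclosure has points. A few hidden cells belong to $D$, and each of these can be removed by one point. In all other cells, one point removes only a small part.

### 4.1 A family of test problems

Let $\ell$ be a large integer and $n=\ell^{2d}$. In dimension $e\ge4$, consider the $n^2$ *corners*

$$y=\Big(\frac an,\ \frac{n+1-a}n,\ \frac bn,\ \frac{n+1-b}n,\ 1,\dots,1\Big),\qquad a,b\in\{1,\dots,n\},$$

and let $A^+$ be the union of their cones ${\downarrow}y$. This product of two staircases is the usual example of quadratically many corners determined by linearly many orthants (cf. Kaplan et al. 2008). For each corner put

$$X_y=\bigcup_{\nu\in\mathbb N_0^e,\ \sum_j\nu_j=\ell}\ \ \prod_{j=1}^e\Big(y_j-\frac{2^{-\nu_j}}n,\ y_j\Big],$$

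and let $A^-=A^+\setminus\bigcup_yX_y$. These sets have the following properties.

(i) A point of $X_y$ lies below no corner other than $y$. Hence points of different sets $X_y$ are incomparable.

(ii) The set $A^-$ is a union of at most $n^2(\ell+2)^e$ cones ${\downarrow}z$ with $z\in[0,1]^e$. To see this, round each component of a point of ${\downarrow}y\setminus X_y$ up to the next of the values $y_j-2^{-\mu}/n$, $0\le\mu\le\ell$, or to $y_j$. The rounded point is still outside $X_y$.

(iii) The set $(0,1)^e\setminus A^+$ is covered by $2(n-1)$ open orthants $\{z:z>q\}$ that miss $A^+$. Their apexes have the entries $(a/n,(n-a)/n)$, $1\le a<n$, in the first or the second pair of components, and zeros elsewhere.

(iv) The set $(0,1)^e\setminus A^-$ is covered by at most $2n+n^2(\ell+1)^e$ open orthants that miss $A^-$. These are the orthants from (iii) and those at the lower corners of the boxes defining the sets $X_y$.

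(v) The set $X_y$ is a union of $\binom{\ell+e-1}{e-1}$ boxes of volume $n^{-e}2^{-\ell}$. The sub-boxes formed by the lower halves of their edges are disjoint. Hence $\operatorname{vol}X_y=\Theta(\ell^{e-1}n^{-e}2^{-\ell})$.

Let $A^\pm$ denote these sets for $e=4$, and let $B^\pm$ denote them for $e=d-4$. This is where $k\ge7$ is needed. Put

$$D_0=(A^-\times{\downarrow}\mathbf 1)\ \cup\ ({\downarrow}\mathbf 1\times B^-).$$

The $n^4$ products $X_y\times X_{y'}$, with one factor from each dimension, are called *cells*. By (i), points of different cells are incomparable, and

$${\downarrow}(y,y')\setminus D_0=X_y\times X_{y'}. \tag{12}$$

Each cell is a union of boxes of volume $\beta=n^{-d}4^{-\ell}$ with the common top corner $(y,y')$. By (v), all cells have the same volume

$$V=\Theta(\ell^{d-2}\beta)=\Theta(\ell^{k-1}\beta).$$

Let $H$ be a set of $h=n^3\ell^d$ cells. Define $Z_H$ to consist of the maximal points of $D_0$ and the top corners of the cells in $H$. By (12), the corresponding set $D_H$ is the union of $D_0$ and these cells. All points of $Z_H$ are nondominated. For the top corners this follows from (i) and (12). A maximal point of $D_0$ has one of its two blocks equal to $\mathbf 1$, so it lies below no top corner.

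### 4.2 Proof of the lower bound

*Proof of Theorem 3* Put $\varepsilon=(n^4-h)V$. Then $\log(1/\varepsilon)=\Theta(\ell)$.

We first bound $\mathrm{opt}(\varepsilon)$. Take $P=Z_H$. Let $Q$ consist of all pairs formed by an apex from (iii) in one block and an apex from (iv) in the other. The open orthants at these points miss $D_0$ and all cells, so $(P,Q)$ is an enclosure. They cover every point of $(0,1)^d$ that lies neither in $D_0$ nor in a cell. The search region is therefore contained in the cells outside $H$, and

$$\mathrm{opt}(\varepsilon)\le h+Cn^3\ell^d\le Ch. \tag{13}$$

Next we specify the solver. If the optimal point $a+\lambda w$ of (3) lies in $D_0$, the solver returns a maximal point of $D_0$ above it, chosen by a fixed rule. Otherwise this point lies in a cell of $H$, and the solver returns the top corner of that cell.

Any two points of the line $a+\mathbb Rw$ are comparable, so the line meets at most one cell. We say that the subproblem *probes* this cell. The answer, including a report of infeasibility, depends on $H$ only through whether the probed cell belongs to $H$.

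Choose $H$ uniformly at random and allow $m=\lfloor hV/(4\beta)\rfloor$ subproblems. Then $m/n^4=O(\ell^{-2})$. Given all earlier answers, a cell that is probed for the first time belongs to $H$ with probability at most $h/(n^4-m)$. Let $F$ be the number of probed cells of $H$. For large $\ell$, Markov's inequality gives

$$\Pr\big(F\ge\tfrac34h\big)\le\frac{4m}{3(n^4-m)}\le\frac12 .$$

By averaging, the same bound holds for some fixed $H$, where the probability now refers only to the method.

It remains to bound the volume that the method removes from the cells. Points of $D_0$ remove none of it, and a returned top corner removes only its own cell. Now let $q\notin\operatorname{int}D_H$, and suppose that ${\uparrow}q$ meets $X_y\times X_{y'}$ in positive volume. Then $q<(y,y')$. By (2) and (12), the open box between these two points lies in that cell. Its points near $q$ determine the cell uniquely. They also show that it is contained in one of the boxes that form the cell. Thus $q$ removes at most the volume $\beta$ from the union of all cells.

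If $F<\frac34h$, the volume remaining after $m$ subproblems is therefore at least

$$n^4V-FV-m\beta>(n^4-h)V=\varepsilon .$$

Since $m=\Theta(h\ell^{k-1})$, the claim follows from (13). □

### 4.3 Comparison

Table 1 summarizes the results. Ratios compare the number of subproblems with $\mathrm{opt}(\varepsilon)$ at the same accuracy, and $L=\log(1/\varepsilon)$.

**Table 1** Guarantees for $k+1$ criteria, up to factors depending on $k$

| | $k=1$ | $2\le k\le6$ | $k\ge7$ |
|---|---|---|---|
| Worst-case volume after $m$ iterations (optimal) | $m^{-1}$ | $m^{-1/k}$ | $m^{-1/k}$ |
| Ratio of the largest-box algorithm, at most | $1$ | $L^{k-1}$ | $L^{k-1}$ |
| Worst-case ratio of any direction method, at least | $1$ | $1$ | $L^{k-1}$ |

## 5 Conclusions

Searching the diagonal of a largest box does more than attain the optimal worst-case rate. On every problem with a compact outcome set, it certifies the optimal values of the associated constrained programs, on average over the right-hand sides, with nearly as few subproblems as a method that knows the problem. The loss is constant for two criteria. For eight or more criteria its order cannot be reduced by any direction method.

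The best possible ratio for three to seven criteria remains open. The lower bound also relies on comparing both sides at the same accuracy. It would be interesting to know the best ratio when the method may stop at volume $2\varepsilon$.
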